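# The Exact Trade-off between Memory and Messages in Privacy-Preserving Tree-Structured Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning on vertically partitioned data needs a private sum over $q$ workers in every iteration. Gu et al. (2020) compute it by adding masked values along one tree and the masks along another. A protocol that uses this many messages and starts each sum afresh withstands at most two colluding workers. We ask what changes if each worker may keep $M$ words from one sum to the next.

We prove that information-theoretic privacy against $t$ colluders then requires $q(t+1)/(2(M+1))$ messages per sum, whatever their length. For $t+1>2(M+1)$ and large even $q$, we attain this number exactly with one-word messages. Thus memory divides the classical bound of Chor and Kushilevitz by exactly $M+1$. In particular, the two-tree algorithm, run on changing binary trees with $M$ registers per worker, withstands $4M+2$ colluders at no extra message per sum. No protocol with the same resources withstands more.

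## 1 Introduction

When the features of a dataset are divided among $q$ workers, a prediction $w^Tx_i$ is a sum of $q$ private local products. The asynchronous algorithms of Gu et al. (2020) request such a sum for every update. Each worker hides its product under a random mask. The masked values are added along a tree $T_1$, and the masks along a "significantly different" tree $T_2$, at a cost of $2(q-1)$ messages. Zhang et al. (2021) showed by example that two colluding workers can remove a mask.

The cost of private summation is well understood in two settings. For a single sum, Chor and Kushilevitz (1993) proved that a protocol with a fixed communication pattern needs $\lceil q(t+1)/2\rceil$ messages to withstand $t$ colluders, and gave one with $q\lceil (t+1)/2\rceil$ messages. A budget of $2(q-1)$ messages therefore forces $t\le2$.

For many sums computed together, packed secret sharing is much cheaper (Franklin and Yung, 1992; Jahani-Nezhad et al., 2022). Optimal rates for long input vectors are known in several models (Zhao and Sun, 2022; Sun, 2026; Yi et al., 2026). Pseudorandom masks also save communication, but under computational assumptions (Bonawitz et al., 2017).

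Training lies between these settings. There are many sums, but their inputs depend on earlier answers, so they must be answered one at a time. The workers can only carry some state from each sum to the next. This raises the question of how many colluders a word of state is worth. We know of no earlier bound that relates memory to the message complexity of private summation. Our contributions are the following.

1. We prove a lower bound for all protocols with a fixed communication pattern and $M$ words per worker. It allows nonlinear protocols, arbitrarily long messages and a trusted setup (Theorem 1).
2. We match it exactly with one-word messages when $q$ is large and even, down to about $q$ messages per sum, which is the cost of summing without privacy (Theorem 2).
3. We show that the optimal threshold at the two-tree budget is $4M+2$, and attain it with two binary trees per sum (Theorem 3). Packed secret sharing, adapted to the same memory and average budget, gives $M+1$ (Proposition 4).

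Several ingredients are borrowed. Masks that cancel in pairs appear in Chaum (1988) and in Chor and Kushilevitz (1993). Our registers implement a time-varying analogue of a convolutional code with maximum free distance (Justesen, 1975). We combine these local codes over a sparse graph in the manner of Tanner (1981) and Sipser and Spielman (1996). Pairs of binary trees with complementary leaves were used by Sanders et al. (2009) to exploit bandwidth fully.

**Notations.**

- $V$: the set of $q$ workers.
- $\mathbb F$: a finite field of size $Q$. Its elements are called *words*.
- $a_s(v)$, $r_s$: the input of worker $v$ and the receiver in query $s$.
- $t$, $M$: the number of colluders and the number of words kept by each worker.
- $\partial_XA$: the number of edges of a graph $X$ with exactly one end in $A$.

## 2 Private Aggregation with Bounded Memory

This section defines the problem, recalls the two-tree algorithm and presents our protocol.

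### 2.1 Problem Statement

The workers answer queries $s=1,2,\dots$ in order. In query $s$, worker $v$ obtains an input $a_s(v)\in\mathbb F$, such as a fixed-point encoding of its local product. A receiver $r_s\in V$ must output $\sum_va_s(v)$ without error. The sequence of receivers is public and arbitrary. The inputs are arbitrary too, so they may come from inconsistently read models. Concurrent streams of queries can be served by independent copies of a protocol.

**Definition 1 (Protocol with $M$ words).** Each worker starts a query with a state in $\mathbb F^M$, its new input and fresh independent coins of finite range. Messages of any length are sent over private channels. Who sends to whom, and in what order, depends only on $s$ and $r_1,\dots,r_s$. After the query, each worker keeps only a new state in $\mathbb F^M$. The initial states may be correlated arbitrarily but are independent of the inputs. The public program and the query counter are not charged as memory.

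**Assumption 1 (Semi-honest coalitions).** All workers follow the protocol. A coalition pools and retains everything its members see, with no limit on its memory.

**Definition 2 (Privacy).** A protocol is *$t$-private* if, for every $N$ and every coalition $C$ with $|C|\le t$, the distribution of the view of $C$ up to query $N$ depends only on the inputs of $C$ and the outputs delivered to $C$.

What the requested sums themselves reveal is a separate question, which we do not address.

> **Goal:** Determine $c(q,t,M)$, the least long-run number of messages per query of a $t$-private protocol with $M$ words.

### 2.2 Brief Review of the Two-Tree Algorithm

In Algorithm 2 of Gu et al. (2020), worker $v$ draws a mask $b(v)$, which we take uniform in $\mathbb F$. The values $a_s(v)+b(v)$ are added along $T_1$, the masks are added along $T_2$, and the second total is subtracted from the first. We describe each tree by who sends to whom, and let the receiver do the final additions. Both trees are then spanning trees on $V$ directed towards $r_s$. This is a protocol with $M=0$.

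Significant difference requires that no nontrivial group of workers be summed in both trees. This does not by itself settle privacy. The nestings $(((1,2),3),4)$ and $(((1,4),3),2)$ are significantly different, but if worker 1 performs all the additions, it sees every masked value and every mask.

### 2.3 Algorithm

Our protocol uses a public periodic sequence of graphs $G_s$ on $V$, each with a spanning tree $T_s$. In query $s$, one word $m_e$ crosses each edge $e$ of $G_s$, and $T_s$ is directed towards $r_s$. Put $\mathrm{sg}_v(e)=1$ if $v$ sends this word, $-1$ if $v$ receives it, and $0$ otherwise.

Each edge has public coefficients $\alpha_{e,0}=1,\alpha_{e,1},\dots,\alpha_{e,M}$. Worker $v$ keeps registers $z_1(v),\dots,z_M(v)$, in which it accumulates its masks for the next $M$ queries. By convention, $z_{M+1}(v)=0$.

**Algorithm 1 (Aggregation with recycled messages, query $s$).** All sums are over the edges of $G_s$.

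1. On each edge outside $T_s$, one endpoint sends a fresh uniform word to the other.
2. Each $v\ne r_s$ waits for its incoming words. It then sends its parent the unique word for which
$$\sum_e\mathrm{sg}_v(e)\,m_e=a_s(v)-z_1(v).$$
3. The receiver $r=r_s$ outputs $a_s(r)-z_1(r)-\sum_e\mathrm{sg}_r(e)\,m_e$.
4. For $i=1,\dots,M$ in this order, each worker sets
$$z_i(v)\leftarrow z_{i+1}(v)+\sum_e\alpha_{e,i}\,\mathrm{sg}_v(e)\,m_e.$$

The registers start at zero and are filled in $M$ warm-up rounds $s=1-M,\dots,0$. In these rounds every edge carries a fresh uniform word, and step 4 is applied. A coalition's view includes its warm-up messages, so no trusted setup is used.

## 3 Theoretical Analyses

We state the lower bound, the matching security guarantees and the costs. The proofs are in the Appendix.

### 3.1 Lower Bound

**Theorem 1.** Let $t\le q-2$. In a $t$-private protocol with $M$ words, every worker exchanges messages with at least $t+1$ different workers during any $M+1$ consecutive queries. Moreover,
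$$c(q,t,M)\ \ge\ \max\left\{q-1,\ \frac{\lceil q(t+1)/2\rceil}{M+1}\right\}.\tag{1}$$

**Remark 1.** For $M=0$ this gives the bound of Chor and Kushilevitz. The proof also shows that a worker with too few partners leaks a full word to them, so tolerating a small leakage would not help.

### 3.2 Security Analysis

#### 3.2.1 Difficulties

Equality in (1) leaves no slack. During $M+1$ queries a worker has only $t+1$ messages, so a coalition can see all of them but one. That message must be able to protect whichever nearby query needs it, although the protocol does not know the coalition. Hence we use each word, including those on the aggregation tree, in $M+1$ queries. We must then show that these dependent masks are safe for all coalitions and over an unbounded stream.

#### 3.2.2 The Optimal Number of Messages

Below, $K$ is a sufficiently large absolute constant.

**Theorem 2.** Let $t\ge2$, let $q$ be even, and let $Q\ge q$.

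(a) If $t+1>2(M+1)$ and $q\ge t^{K(M+1)}$, then
$$c(q,t,M)=\frac{q(t+1)}{2(M+1)}.$$
If $t+1\ge3(M+1)$, it suffices that $q\ge t^K$.

(b) If $t+1\le2(M+1)$, then $c(q,t,M)=(1+o(1))\,q$ as $q\to\infty$ with $t$ fixed.

In both cases the upper bound is given by Algorithm 1, whose messages are single words.

**Remark 2.** For large $q$, privacy against $t$ colluders costs asymptotically no more messages than unprotected summation exactly when $M\ge(t-1)/2$.

#### 3.2.3 The Optimal Threshold for Two Trees

**Theorem 3.** Let $t=4M+2$, let $q\ge t^K$ be even, and let $Q\ge q$. There are coefficients and a periodic sequence of pairs of complete binary trees for which the following protocol is $t$-private. After the warm-up, query $s$ runs the two-tree algorithm on the inputs $a_s(v)-z_1(v)$. It then applies step 4, with the words of the mask tree negated.

No protocol with $M$ words and at most $2(q-1)$ messages per query on average is $(4M+3)$-private.

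**Remark 3.** For $M=0$, suitable trees make the unmodified algorithm of Gu et al. 2-private. Each register adds four colluders.

### 3.3 Complexity Analysis

A worker of degree $d$ in $G_s$ performs $O(d(M+1))$ field operations in query $s$. All trees in Theorems 2 and 3 have maximum degree three. Their diameter is $O(\log q)$ in Theorem 3 and whenever $t+1\ge3(M+1)$. It is $O((M+1)\log q)$ in the rest of Theorem 2(a).

For comparison, we put packed secret sharing into our model. This also shows that (1) has the right order without assuming that $q$ is large.

**Proposition 4.** If $t+M+1\le q\le Q$, then $c(q,t,M)\le(q-1)\bigl(1+\frac t{M+1}\bigr)$. Hence, for $4\le q\le Q$, the bound (1) is within a factor of three of $c(q,t,M)$ for all $M$ and all $t\le q/2$.

## 4 Conclusion

Keeping $M$ words per worker divides the message complexity of private summation by $M+1$, until it reaches the cost of unprotected summation. At the two-tree budget, the optimal collusion threshold is $4M+2$.

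Our exact results require a large even number of workers. The graphs and coefficients come from a probabilistic argument, and we have not optimized $K$. Explicit constructions remain open, as does the exact value of $c(q,t,M)$ when $t$ is comparable to $q$.

## Appendix

### Appendix A: Proof of Theorem 1

Let $J$ be a set of $M+1$ consecutive queries, and let $C$ be the set of partners of a worker $v$ during $J$. Suppose that $|C|\le t$, and choose $u\notin C\cup\{v\}$. For $x\in\mathbb F^J$, consider the inputs
$$a_s(v)=x_s,\qquad a_s(u)=-x_s\qquad(s\in J),$$
with all other inputs zero. All outputs and all inputs of $C$ are zero. So the view of $C$ up to the end of $J$ has the same distribution for every $x$.

Fix a view of positive probability. For each $x$, choose an execution $\omega_x$ of positive probability that produces it. There are $Q^{M+1}$ values of $x$ and only $Q^M$ states. Hence for some $x\ne x'$, worker $v$ has the same state at the start of $J$ in $\omega_x$ and $\omega_{x'}$.

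Run $\omega_x$, but during $J$ give $v$ its inputs and coins from $\omega_{x'}$. This execution has positive probability because the coins are fresh. During $J$, worker $v$ communicates only with $C$, and those messages agree in $\omega_x$ and $\omega_{x'}$. By induction over the messages, $v$ behaves as in $\omega_{x'}$ and every other worker behaves as in $\omega_x$.

Every output in $J$ is therefore zero, whoever receives it. But the correct output $x'_s-x_s$ is nonzero for some $s$, a contradiction. In fact, this argument shows that any view is compatible with at most $Q^M$ values of $x$, which is the leakage claim in Remark 1.

Summing over the workers gives at least $\lceil q(t+1)/2\rceil$ messages in $J$. Finally, the messages of each query must connect all workers, since otherwise the output would not depend on some current input. This gives the bound $q-1$. ∎

### Appendix B: Proof of Theorem 2

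We first reduce privacy to linear algebra. We then choose the graphs and the coefficients, and verify the resulting criterion.

#### B.1 A Criterion for Privacy

For a message $e$ sent in round $\tau(e)$ and a sequence $x\in\mathbb F^{\mathbb Z}$, put
$$\langle e,x\rangle=\sum_{i=0}^M\alpha_{e,i}\,x_{\tau(e)+i}.$$
A message is *hidden* from $C$ if neither of its endpoints is in $C$.

**Lemma 1.** Algorithm 1 is correct. It is private against $C$ up to query $N$ if the following condition holds. Whenever sequences $y(v)$, $v\notin C$, are supported in $[1,N]$ and satisfy
$$\langle e,y(u)\rangle=\langle e,y(v)\rangle\quad\text{for all hidden messages }e=uv\text{ with }1-M\le\tau(e)\le N,\tag{2}$$
they are all equal.

*Proof.* Let $\tilde a_s$ be $a_s$ with the total $\sum_va_s(v)$ subtracted at the receiver. Unrolling step 4 turns step 2 into
$$\sum_{e:\ 0\le s-\tau(e)\le M}\alpha_{e,s-\tau(e)}\,\mathrm{sg}_v(e)\,m_e=\tilde a_s(v)\tag{3}$$
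for $v\ne r_s$. Both sides sum to zero over all $v$, so (3) also holds at $r_s$. The output is thus $a_s(r_s)-\tilde a_s(r_s)$, which is the total.

Write (3), for $1\le s\le N$, as $Dm=\tilde a$. Every choice of the fresh words extends to exactly one solution. Hence $m$ is uniform on the solution set.

Let $U$ be the space of arrays that vanish on $C$ and sum to zero in each query. The columns of $D$ belonging to hidden messages lie in $U$. An array $y$ on $V\setminus C$ annihilates these columns exactly when (2) holds. It annihilates $U$ exactly when all $y(v)$ are equal. So the condition says that the hidden columns span $U$.

Suppose that $a$ and $a'$ give $C$ the same inputs and outputs. Then $\tilde a'-\tilde a\in U$, so $\tilde a'-\tilde a=D\Delta$ for some $\Delta$ supported on hidden messages. Adding $\Delta$ is a bijection between the two solution sets, and it preserves every message seen by $C$. The coins and registers of $C$ are functions of these messages, so the two views have the same distribution. ∎

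#### B.2 The Graphs

Fix $t\ge2$, $M\le t$ and an integer $\lambda\ge2$. The period $p$ is a multiple of $M+1$ with $2t\le p\le3t$. Put
$$\epsilon=\frac1{6\lambda+4},\qquad b=\frac{8t}\epsilon,\qquad \ell_0=\lceil8b\log_2q\rceil,$$
$$m_0=4(\lambda+1)(\ell_0+b),\qquad n_0=\frac q{4\lambda},\qquad\gamma=576\,t^2\lambda^2.$$
We assume $Q\ge q\ge(t\lambda)^{K_0\lambda}$ for a large absolute constant $K_0$, and take $K=4K_0$. Then
$$m_0\le\sqrt q\le\frac{n_0}{32},\qquad 54t^2\le\frac{n_0}8,\qquad 6\gamma^2q^{-\epsilon/2}\le\frac1{10},\qquad \frac{t+1}{Q-1}\le Q^{-7/8},\qquad 9t<q^{5/8}.\tag{4}$$

We build $G_1,\dots,G_p$ in order, each as a union of at most $t$ *layers*. A layer is specified by:

- a template graph $Y$ with maximum degree at most three and no cycle shorter than $n_0$;
- a partition of its vertices into classes of size at least $n_0$;
- disjoint target sets of workers with the same sizes, which may depend on earlier layers.

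A *placement* maps each class bijectively onto its target, and maps no edge of $Y$ onto an edge of an earlier layer. We choose each placement uniformly at random. Thus $G_1,\dots,G_p$ are edge-disjoint, and their union $G$ has maximum degree at most $9t^2$.

The next lemma uses the swapping argument of Sauer and Spencer (1978).

**Lemma 2.** Placements exist. Condition on the earlier layers and on the images of at most $n_0/8$ template vertices. Then any other vertex, in a class of size $n$, is mapped to a given worker with probability at most $4/(3n)$.

*Proof.* Let $G'$ be the union of the earlier layers, and let $\pi$ be any class-respecting bijection. Write $\Gamma$ for neighborhoods. Given a template vertex $x$, call $x'$ *bad* if
$$\pi(x')\in\Gamma_{G'}\bigl(\pi(\Gamma_Y(x))\bigr)\quad\text{or}\quad x'\in\Gamma_Y\bigl(\pi^{-1}(\Gamma_{G'}(\pi(x)))\bigr).$$
At most $54t^2$ vertices are bad. Swap the images of $x$ and a vertex $x'$ of its class that is not bad. Afterwards no edge at $x$ or $x'$ lands in $G'$, except possibly $xx'$, whose image is unchanged.

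If some edge $xx''$ lands in $G'$, such a swap with $x'\ne x,x''$ reduces the number of these edges. Hence placements exist.

Now take a placement that obeys the conditioning and has $\pi(x)=v$. By (4), at least $3n/4$ vertices $x'$ in the class are neither bad nor conditioned on, allowing $x'=x$. Each swap gives a placement $\pi'$ that obeys the conditioning. The pair $(\pi,x')$ can be recovered from $\pi'$, because $\pi'(x')=v$. This proves the probability bound. ∎

Call the construction *admissible* if the following hold for every $s$.

- The first layer of $G_s$ is a spanning tree $T_s$.
- The second layer has a class that induces a connected graph and whose target is the set of leaves of $T_s$.
- The union $X_s$ of these two layers has all degrees in $\{2,3,4\}$.
- Neither $T_s$ nor $X_s$ has a path of $\lambda+1$ vertices of degree two.

**Lemma 3.** In an admissible construction, every set $A\subseteq V$ satisfies:

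(i) $A$ meets at least $(1+2\epsilon)|A|$ edges of $X_s$;

(ii) if $A$ contains $n_1$ leaves of $T_s$ and $\partial_{T_s}A\le b$, then $|A|\le2(\lambda+1)(n_1+b)$.

*Proof.* In either graph, the degree-two vertices in $A$ form paths of at most $\lambda$ vertices. Each maximal such path has two further edges. Each of these leaves $A$ or ends at a vertex of $A$ whose degree is not two. So the number $n_2$ of degree-two vertices in $A$ satisfies
$$n_2\le\frac\lambda2\Bigl(\partial A+\sum_{v\in A,\ \deg v\ne2}\deg v\Bigr).\tag{5}$$

In $X_s$, put $h=\partial A+\sum_{v\in A}(\deg v-2)$. The set $A$ meets exactly $|A|+h/2$ edges. It has at most $h$ vertices of degree above two, and (5) gives $n_2\le3\lambda h/2$. Hence $h/2\ge|A|/(3\lambda+2)=2\epsilon|A|$, proving (i).

In $T_s$, the degrees in $A$ sum to at most $2|A|+b$. So $A$ has $n_3\le n_1+b$ vertices of degree three. Now (5) gives $n_2\le2\lambda(n_1+b)$, proving (ii). ∎

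Let $e(A)$ denote the number of edges of $G$ inside $A$.

**Lemma 4.** With probability at least $4/5$, an admissible construction has both of the following properties.

**(P1)** If $|A|\le m_0$, then $e(A)\le(1+\epsilon)|A|$.

**(P2)** If $|A|\le q/2$ and $\partial_{X_s}A\le b$ for some $s$, then $|A|\le m_0/2$.

*Proof.* For (P1), consider $f\le2m_0$ given pairs of workers. They can all be edges of one layer only if they form a forest, say with $k\le f$ components. This forest has at most $q^k3^f$ embeddings in the template. By Lemma 2, the probability that the layer contains it, given the earlier layers, is at most
$$q^k3^f(2/n_0)^{f+k}\le(12q/n_0^2)^f=(192\lambda^2/q)^f.$$
There are at most $3t^2$ layers. Summing over the assignments of pairs to layers, $G$ contains $f$ given pairs with probability at most $(\gamma/q)^f$.

For $2\le m\le m_0$, take $f=\lfloor(1+\epsilon)m\rfloor+1$. The probability that some set of $m$ workers spans at least $f$ edges is at most
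$$\Bigl(\frac{\mathrm eq}m\Bigr)^m\Bigl(\frac{\mathrm em\gamma}{2q}\Bigr)^f\le\bigl(6\gamma^2(m/q)^\epsilon\bigr)^m\le10^{-m}.$$
So (P1) fails with probability below $1/10$.

For (P2), condition on all layers up to $T_s$. Let $\Lambda$ be the leaf set of $T_s$, and let $Y'$ be the connected template graph to be placed on $\Lambda$. A connected graph on at most $q$ vertices has at most $2q^b$ vertex sets with boundary at most $b$. Indeed, such a set is determined up to complementation by its boundary in a spanning tree.

Consider sets $A$ and $B$ with $\partial_{T_s}A\le b$, $\partial_{Y'}B\le b$ and $\ell_0\le|B|=|A\cap\Lambda|\le|\Lambda|/2$. Apply Lemma 2 to $\ell_0$ vertices of $B$ in turn. The probability that $B$ is mapped onto $A\cap\Lambda$ is at most $(2/3)^{\ell_0}\le q^{-4b}$. So the probability that this happens for any $s,A,B$ is at most $4pq^{-2b}<1/10$.

Suppose it does not happen, and let $A$ be as in (P2). One of $A$ and $V\setminus A$, call it $A'$, contains at most half of the leaves. It then contains fewer than $\ell_0$ leaves. Lemma 3(ii) gives $|A|\le|A'|\le m_0/2$. ∎

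#### B.3 The Coefficients

Extend the graphs and coefficients with period $p$ to all integer rounds. We now assume that
$$\sum_{i=0}^M\deg_{G_{s+i}}(v)\ge t+1\qquad\text{for all }s\text{ and }v.\tag{6}$$

**Lemma 5.** For an admissible construction satisfying (6), there are coefficients with the following property. For every worker $v$ and every nonzero sequence $x$ of finite support, the messages $e$ at $v$ with $\langle e,x\rangle\ne0$ involve at least $t+1$ different partners.

*Proof.* For the edges of $G$, choose $\alpha_{e,1},\dots,\alpha_{e,M}$ independently and uniformly from $\mathbb F\setminus\{0\}$. Let $s$ be the last index with $x_s\ne0$, and scale $x$ so that $x_s=1$.

Call round $\tau$ *live* if $(x_\tau,\dots,x_{\tau+M})\ne0$. Let $\ell$ be the largest number not exceeding $p$ such that rounds $s-\ell+1,\dots,s$ are all live. Then $\ell\ge M+1$. We consider only the messages at $v$ in these rounds.

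These messages use different edges of $G$, so they have different partners and independent coefficients. Their values $\langle e,x\rangle$ depend only on $x_{s-\ell+1},\dots,x_s$. For fixed $x$, each value is zero with probability at most $1/(Q-1)$. Thus, among $t+k$ of them, at most $t$ are nonzero with probability at most
$$\binom{t+k}k(Q-1)^{-k}\le\Bigl(\frac{t+1}{Q-1}\Bigr)^k\le Q^{-7k/8}.$$

*Case $\ell<p$.* Write $\ell=M+j$. Round $s-\ell$ is not live, so only the last $j$ relevant entries of $x$ can be nonzero. This leaves at most $Q^{j-1}$ possibilities. By (6), and since every degree is at least two, there are at least $t+2j-1$ messages. If $j=1$, each value is a coefficient and hence nonzero. The total failure probability for $j\ge2$ is at most
$$\sum_{j\ge2}Q^{j-1}Q^{-7(2j-1)/8}\le2Q^{-13/8}.$$

*Case $\ell=p$.* There are at most $Q^{p-1}$ possibilities and at least $2p$ messages. Since $p\ge2t\ge4$, the total failure probability is at most $Q^{p-1}Q^{-7(2p-t)/8}\le Q^{-2}$.

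There are $qp\le3tq$ choices of $v$ and of $s$ modulo $p$. The overall failure probability is therefore at most $9tq^{-5/8}<1$. ∎

#### B.4 Privacy

**Lemma 6.** For an admissible construction satisfying (P1), (P2) and (6), Algorithm 1 with the coefficients of Lemma 5 is $t$-private.

*Proof.* Fix a coalition $C$ with $|C|\le t$.

*Step 1: enlarging the coalition.* Let $S\supseteq C$ be maximal subject to
$$|S|\le m_0,\qquad e(S)\ge(1+2\epsilon)(|S|-t).$$
The set $C$ itself satisfies both conditions. By (P1), $|S|\le2t/\epsilon=b/4\le m_0/2$.

We claim that every graph $X_s-S$ is connected. Otherwise some $X_s-S$ has a component $A$ with $|A|\le q/2$. Since $\partial_{X_s}A\le4|S|\le b$, property (P2) gives $|S\cup A|\le m_0$. Every edge of $X_s$ meeting $A$ lies inside $S\cup A$. By Lemma 3(i),
$$e(S\cup A)\ge e(S)+(1+2\epsilon)|A|,$$
which contradicts maximality.

*Step 2: workers outside $S$.* Let $y$ satisfy (2). We show by downward induction on $s$ that $y_s$ is constant on $V\setminus S$. This is trivial for $s>N$. If it holds for all indices above $s\ge1$, then (2) gives $y_s(u)=y_s(v)$ on each edge $uv$ of the connected graph $X_s-S$. After subtracting the common sequence from every $y(v)$, we may assume that $y(v)=0$ for $v\notin S$.

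*Step 3: workers inside $S$.* Let $A=\{v\notin C:y(v)\ne0\}\subseteq S$, and suppose that $A$ is nonempty. Take $v\in A$ and a message $e=uv$ with $\langle e,y(v)\rangle\ne0$. Its round lies in $[1-M,N]$, so (2) forces $u\in A\cup C$. By Lemma 5, every $v\in A$ has at least $t+1$ neighbors in $A\cup C$. Hence $|A|\ge2$ and
$$(t+1)|A|\le e(A)+e(A\cup C).$$

If $|A|=2$, property (P1) gives $2t+2\le1+(1+\epsilon)(t+2)$. If $|A|\ge3$, it gives $(t+1)|A|\le(1+\epsilon)(2|A|+t)$, and so $t+1\le(1+\epsilon)(2+t/3)$. Both conclusions are false for $t\ge2$ and $\epsilon\le1/16$. Thus $A$ is empty, and Lemma 1 applies for every $N$. ∎

#### B.5 Completion of the Proof

It remains to specify the layers. Unless stated otherwise, a layer has one class, with target $V$.

The *complete binary tree* on $\{1,\dots,n\}$ joins each $i\ge2$ to $\lfloor i/2\rfloor$. For even $u\le q$, take this tree on $u-1$ vertices and attach one more leaf to its root. The result has $u/2+1$ leaves, and its other vertices have degree three. Subdivide its edges as evenly as possible with $q-u$ vertices, and call the resulting tree $B(u)$.

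In each case below, the first layer is some $B(u)$, and the second is a cycle placed on its leaves. Then $X_s$ has $u$ vertices of degree three and $q-u$ of degree two.

*Case $t+1\ge3(M+1)$.* Take $\lambda=2$ and $u=q$. Choose integers $d_s\ge3$ with period $M+1$ and with sum $t+1$ over a period. Add $d_s-3$ perfect matchings as further layers, so that $G_s$ is $d_s$-regular.

*Case $t+1=2(M+1)+k$ with $1\le k\le M$.* Take $\lambda=M+1$. Divide $V$ into groups $V_0,\dots,V_M$ whose sizes are even and differ by at most two. Put $U_s=V_s\cup\dots\cup V_{s+k-1}$, with indices modulo $M+1$.

Place $B(|U_s|)$ with its subdividing vertices on $V\setminus U_s$ and its other vertices on $U_s$. Both sets have at least $q/\lambda-2$ elements. Hence all classes have size at least $n_0$, and no edge is subdivided more than $\lambda$ times. In any $M+1$ consecutive queries, each worker has degree three exactly $k$ times and degree two otherwise.

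In both cases the construction is admissible, and (6) holds with equality. Lemmas 4 and 6 give a $t$-private protocol with exactly $q(t+1)/2$ messages in every $M+1$ consecutive queries. Together with Theorem 1, this proves (a).

For (b), use only $\lceil(t+1)/2\rceil-1\le M$ registers. Condition (6) then follows from the minimum degree two. Fix any $\lambda\ge2$, let $u$ be the least even integer with $u\ge q/\lambda+1$, and use only the two layers above. For large $q$, Lemmas 4 and 6 give a $t$-private protocol with $q+u/2\le q+q/(2\lambda)+2$ messages per query. Since $\lambda$ is arbitrary and $c(q,t,M)\ge q-1$, part (b) follows. ∎

### Appendix C: Proof of Theorem 3

By Theorem 1, $(4M+3)$-privacy needs at least $2q$ messages per query. This proves the last statement.

For the construction, take $\lambda=2$. Since $q$ is even, the complete binary tree on $q$ vertices has $q/2$ leaves. Its inner vertices induce a tree. Two of them have degree two, and the others have degree three.

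Let the first layer of $G_s$ be this tree. Let the second be another copy, with its inner vertices placed on the leaves of the first and its leaves on the inner vertices of the first. This construction is admissible, and $G_s$ has degree four at all but four workers, which have degree three.

By Lemma 2, the probability that some worker is exceptional twice in one period is at most $\binom{4p}2\cdot2/n_0<1/10$. By Lemma 4, there is therefore an outcome with (P1), (P2) and no such repetition. In it, each worker has total degree at least $4(M+1)-1=t+1$ in any $M+1$ consecutive queries. Lemma 6 shows that Algorithm 1 is $t$-private on these graphs, with the first layer as $T_s$.

It remains to identify Algorithm 1 with the stated protocol. In that protocol, the second tree carries the subtree sums of the masks $b(v)$. These sums are in bijection with the masks of the workers other than the receiver, so they are independent and uniform. The receiver's own mask cancels, and every other mask is determined by its owner's messages.

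Let $m_e$ be the negative of the word on an edge of the second tree. At a worker $v\ne r_s$, the first tree contributes $a_s(v)-z_1(v)+b(v)$ to $\sum_e\mathrm{sg}_v(e)m_e$, and the second contributes $-b(v)$. This is the equation of step 2. Hence the messages have the same distribution as in Algorithm 1, and the protocol is $t$-private. ∎

### Appendix D: Proof of Proposition 4

Put $n=t+M+1$. A systematic Reed–Solomon code gives vectors $\phi_1,\dots,\phi_n\in\mathbb F^{M+1}$ such that the first $M+1$ are the unit vectors and any $M+1$ are independent. The last $t$ vectors have no zero entries, so we may scale their first entries to one. Choose $n$ spanning stars with different centers.

Divide the queries into blocks of length $M+1$. The $i$-th query of a block uses star $i$ as its tree, with coefficients $(1,0,\dots,0)$. The first query also sends fresh words on each star $j>M+1$, with coefficients $\phi_j$. Lemma 1 holds unchanged for parallel edges, and we may take $N$ to be a multiple of $M+1$.

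At least $M+1$ centers lie outside the coalition. For each such star $j$, equation (2) says that the product of $\phi_j$ with the restriction of $y(v)$ to the block does not depend on $v$. These $\phi_j$ span $\mathbb F^{M+1}$, so all $y(v)$ are equal. The protocol is therefore $t$-private, and it sends $n(q-1)$ messages per block.

The resulting cost per query is at most three times the right side of (1). If $t\le q/2$ and $M>q-t-1$, use only $q-t-1$ registers, at a cost of at most $2(q-1)$ messages per query. ∎
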